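\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Oint}{\mathcal{O}_{\mathrm{int}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{remark}{Remark}

\title{Solving SDP Completely by Induction on the Matrix Order}
\author{Claude}
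\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Louren\c{c}o, Muramatsu and Tsuchiya proved that every semidefinite program
(SDP) of order $n$ can be completely solved with $O(n)$ calls to an oracle that
accepts only instances satisfying Slater's condition on both sides. We give a
short, self-contained proof of this theorem and of its version for arbitrary
closed convex cones. The optimal value is computed by a three-step recursion:
shrink the problem if it fails Slater's condition, otherwise shrink its dual,
and call the oracle if neither can be shrunk. Correctness follows from strong
duality and induction on $n$. All the remaining tasks are feasibility problems.
No analysis of minimal faces, tangent spaces or preservation of feasibility
status is needed.

\medskip\noindent\textbf{Keywords:} semidefinite programming, facial reduction,
Slater's condition, interior point oracle.
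\end{abstract}

\section{Introduction}
Let $\K$ be a closed convex cone in a Euclidean space $\mathcal E$, with dual
cone $\K^*$. A linear map $\A:\mathcal E\to\R^m$ and vectors $b\in\R^m$,
$c\in\mathcal E$ determine the pair
\begin{align}
&\inf_x\ \{\ip{c}{x} \mid \A x=b,\ x\in\K^*\}, \tag{P}\label{P}\\
&\sup_y\ \{\ip{b}{y} \mid c-\A^*y\in\K\}. \tag{D}\label{D}
\end{align}
We call this a pair \emph{over $\K$}. It is a pair of SDPs of order $n$ when
$\K=\Sym^n_+$, the cone of positive semidefinite matrices in the space $\Sym^n$
of real symmetric $n\times n$ matrices with the trace inner product. Either
problem is \emph{strongly feasible} if its cone constraint can be met at a
relative interior point of the cone.

Interior point methods are designed for pairs that are strongly feasible on
both sides. Other pairs can have a duality gap or an unattained value, or be
infeasible by an arbitrarily small margin. The main theorem of Louren\c{c}o,
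Muramatsu and Tsuchiya \cite{LMT} says that an exact solver for the first kind
of pair nevertheless suffices for all of them. Our proof of it rests on the
following observation.
\begin{quote}
\emph{A problem that is not strongly feasible can be made smaller or recognized
as infeasible. A problem that is strongly feasible can be exchanged for its
dual, which has the same size. Neither move loses the optimal value, and both
moves fail to make progress only when the solver is applicable.}
\end{quote}

\subsection{Background and previous works}
\begin{itemize}
\item \emph{Facial reduction.} Shrinking a problem to a face of its cone is due
to Borwein and Wolkowicz \cite{BW}; see \cite{Pat,WM} for conic linear programs.
Cheung, Schurr and Wolkowicz \cite{CSW} and the authors of \cite{LMT} showed
that a step can be performed by solving a strongly feasible pair. Removing
recession directions, which amounts to a step on the dual side, goes back to
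Abrams \cite{Abr}.

\item \emph{Double facial reduction.} In \cite{LMT}, the problem \eqref{D} is
reduced to its minimal face, and then the dual of the result is reduced to its
own minimal face. The authors study how the second round affects the
feasibility status of the first problem. They then carry solutions back through
the second round to obtain almost optimal and almost feasible points.

\item \emph{Other regularizations.} The self-dual embedding methods of
de Klerk, Terlaky and Roos \cite{KTR} and of Permenter, Friberg and Andersen
\cite{PFA} pursue similar goals. They require maximum rank or relative interior
solutions of their subproblems, which the oracle below need not return. Sremac,
Woerdeman and Wolkowicz \cite{SWW} find the minimal face as the limit of a path.
The recent reduction of SDP to semidefinite games in \cite{EITT} assumes a
constraint qualification.
\end{itemize}
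We know of no proof of the theorem other than those in the successive versions
of \cite{LMT}. Numbered references to \cite{LMT} are to the revision of
November 2020.

\subsection{Summary and contributions of this work}
The oracle $\Oint$ takes a pair of SDPs that is strongly feasible on both
sides. It returns an optimal pair $(x,y)$ with $\ip cx=\ip by$, and we have no
control over which one. For general cones, a \emph{call} means solving in this
sense one pair that is strongly feasible on both sides. As in \cite{LMT}, we
assume that relative interior points of the cones involved and of their duals
are available. For SDPs, the identity matrix serves.

\begin{definition}[Completely solving, after \cite{LMT}]\label{def}
Given $\A,b,c$ and $\epsilon>0$, a procedure \emph{completely solves} \eqref{D}
if it decides feasibility and does the following.
\begin{enumerate}[(a)]
\item If \eqref{D} is feasible, it finds a feasible point and the optimal value
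$\theta\in\R\cup\{+\infty\}$. If $\theta$ is finite, it decides attainment. It
returns an optimal solution if one exists, and otherwise a feasible $y$ with
$\ip by\ge\theta-\epsilon$.
\item If \eqref{D} is infeasible, it decides whether $\dist(c+\range\A^*,\K)$
is positive (\emph{strong infeasibility}) or zero (\emph{weak infeasibility}).
In the latter case it returns $y$ with $\dist(c-\A^*y,\K)\le\epsilon$.
\end{enumerate}
\end{definition}

We prove \cite[Theorem~25]{LMT} in the following explicit form, where
$\lin\K=\K\cap-\K$.

\begin{theorem}\label{main}
\leavevmode
\begin{enumerate}[(i)]
\item If $\K=\Sym^n_+$, then \eqref{D} can be completely solved with at most
$5n+6$ calls to $\Oint$, each of order at most $n+2$.
\item If $\K$ is any closed convex cone and $d=\dim\K-\dim\lin\K$, then
\eqref{D} can be completely solved with at most $5d+6$ calls.
\end{enumerate}
\end{theorem}

In (i), the work between calls is linear algebra of polynomial size. In (ii),
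the only cones needed are those used in \cite{LMT}; see Section~\ref{sec:cones}.
The proof quotes only textbook convex analysis.

\subsection{Limitations of this work}
Like \cite{LMT}, we assume exact real arithmetic and an exact oracle, and we
make no claim about numerical stability. We do not reprove the side results of
\cite{LMT}. One of these produces solutions for further values of $\epsilon$ by
cone membership tests alone, whereas we make new calls.

\subsection{Structure of this paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:fr} treats
feasibility, Section~\ref{sec:value} computes the optimal value, and
Section~\ref{sec:complete} proves Theorem~\ref{main}. Sections~\ref{sec:comp}
and~\ref{sec:conc} contain a comparison with \cite{LMT} and closing remarks.
Appendix~\ref{app} gives an example.

\section{Preliminary discussion}\label{sec:prelim}
We write $\ri$ and $\cl$ for relative interior and closure. For convex cones
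$M,M'$ containing $0$ we use the facts
\begin{equation}\label{facts}
\cl M+\ri M\subseteq\ri M,\qquad \ri(M+M')=\ri M+\ri M',\qquad M^{**}=\cl M;
\end{equation}
see Theorem~6.1, Corollary~6.6.2 and Theorem~14.1 of \cite{Roc}.

\subsection{Programs and their duals}
It is convenient to have a single format that includes both \eqref{P} and
\eqref{D}. A \emph{program over $\K$} is a problem
\[
\Pi:\qquad \sup\ \{f(v)\mid v\in V,\ S(v)\in\K\},
\]
where $f$ and $S$ are affine and $V$ is the solution set of a system of linear
equations. Its value $\val\Pi$ is $-\infty$ exactly when it is infeasible. It
is \emph{strongly feasible} if $S(v)\in\ri\K$ for some $v\in V$.

If $V\ne\emptyset$, we parametrize $V$ by Gaussian elimination. This puts $\Pi$
in the \emph{standard form} $\sup\{\gamma+\ip by\mid c-\A^*y\in\K\}$ for some
data $\gamma,\A,b,c$. Its \emph{dual}, written as a maximization, is
\[
\Pi^*:\qquad \sup\ \{-\gamma-\ip cx\mid \A x=b,\ x\in\K^*\},
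\]
which is a program over $\K^*$. Strong duality \cite[Corollary~31.2.1]{Roc}
reads as follows, infinite values included.

\begin{proposition}[Slater]\label{slater}
If $\Pi$ is strongly feasible, then $\val\Pi=-\val\Pi^*$.
\end{proposition}

\subsection{The size of a program and a remark on $\Oint$}
We prove both parts of Theorem~\ref{main} at once. In the \emph{semidefinite
setting}, every program is over some $\Sym^r_+$ and its \emph{size} is $r$. In
the \emph{general setting}, a program over $\K$ has \emph{size}
$\dim\K-\dim\lin\K$. In both settings $\Pi$ and $\Pi^*$ have the same size.
Indeed, $\Sym^r_+$ is self-dual, and in general $\lin\K^*=\K^\perp$ and
$\lin\K=(\K^*)^\perp$.

One call to $\Oint$ also solves a pair over $\Sym^r_+\times\R^2_+$ that is
strongly feasible on both sides. Write the data as block diagonal matrices of
order $r+2$, which preserves strong feasibility, and keep only the diagonal
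blocks of the returned $x$. Pairs over $\Sym^0_+=\{0\}$ are trivial and need no
call.

\section{Facial reduction with $\Oint$}\label{sec:fr}
The next lemma is one step of facial reduction. Its auxiliary pair is that of
\cite[Lemma~10]{LMT}, in homogeneous notation.

\begin{lemma}[The test]\label{test}
Given a program $\Pi$, with at most one call we can do one of the following:
\begin{enumerate}[(a)]
\item find $v\in V$ with $S(v)\in\ri\K$;
\item conclude that $\Pi$ is infeasible;
\item \emph{shrink} $\Pi$, that is, find a program of smaller size with the
same variables, objective and feasible set.
\end{enumerate}
\end{lemma}

\begin{proof}
If $V=\emptyset$, we have (b). Otherwise put $\Pi$ in standard form, take
$e\in\ri\K$ and $e^*\in\ri\K^*$, and set
\[
C=\K\times\R_+,\qquad u=(e,1),\qquad u^*=(e^*,1),\qquad
B(y,\tau)=(\tau c-\A^*y,\ \tau).
\]
Consider the following pair over $C\times\R_+$:
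\begin{align*}
&\inf_{w,\mu}\ \{\mu\mid B^*(w-\mu u^*)=0,\ \ip uw=1,\ w\in C^*,\ \mu\ge0\},\\
&\sup_{z,\lambda}\ \{\lambda\mid Bz-\lambda u\in C,\ 1-\ip{u^*}{Bz}\ge0\}.
\end{align*}
The points $(w,\mu)=(u^*,1)/\ip u{u^*}$ and $(z,\lambda)=(0,-1)$ show that both
sides are strongly feasible. One call therefore gives optimal solutions with
$\lambda=\mu\ge0$. Write $z=(y,\tau)$ and $w=(x,\rho)$.

If $\lambda>0$, then $Bz\in C+\lambda u\subseteq\ri C$. Hence $\tau>0$ and
$c-\A^*(y/\tau)\in\ri\K$, which gives (a).

If $\mu=0$, then $w$ is orthogonal to $\range B$, so
\[
\ip{x}{S(v)}=-\rho\quad\text{for all } v\in V.
\]
Since $x\in\K^*$, the case $\rho>0$ gives (b). If $\rho=0$, then $\ip ex=1$ and
$x$ is orthogonal to every $S(v)$ with $v\in V$. We obtain (c) as follows.
\begin{itemize}
\item In the general setting, replace $\K$ by its face $\K\cap x^\perp$. The
dimension drops because $e\notin x^\perp$. The lineality space is unchanged
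because $x\in\K^*$ vanishes on it.
\item In the semidefinite setting, let the columns of $Q$ be a basis of
$\ker x$. Replace the constraint $S(v)\succeq0$ by the linear equations
$S(v)x=0$ and the constraint $Q^\top S(v)Q\succeq0$, whose order is smaller
because $x\neq0$. The old constraint implies the new ones, since orthogonal
positive semidefinite matrices have product zero. The converse holds because
$\ker x$ and $\range x$ are complementary subspaces and $S(v)$ annihilates the
latter.\qedhere
\end{itemize}
\end{proof}

Repeating the test until the outcome is (a) or (b) proves the next statement.

\begin{proposition}[Feasibility]\label{feas}
For a program of size $d$, at most $d+1$ calls suffice to find a feasible point
or to conclude that there is none.
\end{proposition}

\section{Computing the optimal value}\label{sec:value}
\begin{algorithm}[$\textsc{Value}(\Pi)$]\label{alg}
\leavevmode
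\begin{enumerate}[1.]
\item Test $\Pi$. In case (b), return $-\infty$. In case (c), with $\Pi$ shrunk
to $\Pi'$, return $\textsc{Value}(\Pi')$.
\item Test $\Pi^*$. In case (b), return $+\infty$. In case (c), with $\Pi^*$
shrunk to $\Pi'$, return $-\textsc{Value}(\Pi')$.
\item Solve the pair $\Pi,\Pi^*$ with one call and return $\val\Pi$.
\end{enumerate}
\end{algorithm}

\begin{proposition}[Algorithm~\ref{alg} is correct]\label{value}
For a program $\Pi$ of size $d$, Algorithm~\ref{alg} returns $\val\Pi$ after at
most $2d+3$ calls.
\end{proposition}

\begin{proof}
We use induction on $d$, noting that case (c) cannot occur when $d=0$. Every
recursive invocation has size less than $d$, so it returns the right value.
Step~1 is correct because shrinking preserves the value. Step~2 is reached only
if $\Pi$ is strongly feasible, and then $\val\Pi=-\val\Pi^*$ by
Proposition~\ref{slater}, so Step~2 is correct too. Step~3 is reached only if
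both $\Pi$ and $\Pi^*$ are strongly feasible, so its call is legitimate. The
number of calls is at most $3$ if there is no recursion, and at most
$2+(2(d-1)+3)=2d+3$ otherwise.
\end{proof}

\section{Completely solving \eqref{D}}\label{sec:complete}
The infeasible case needs one more standard fact. Its first assertion is the
asymptotic Farkas lemma; compare \cite{LSZ}.

\begin{lemma}\label{farkas}
Problem \eqref{D} is strongly infeasible if and only if the system
\begin{equation}\label{cert}
\A x=0,\qquad \ip cx=-1,\qquad x\in\K^*
\end{equation}
has a solution. If it has none, then for every $e\in\ri\K$ there is $y$ with
\begin{equation}\label{shift}
c+e-\A^*y\in\K.
\end{equation}
\end{lemma}

\begin{proof}
Let $M=\K+\range\A^*$. Then $\dist(c+\range\A^*,\K)=\dist(c,M)$ and
$M^*=\K^*\cap\ker\A$. The distance is zero exactly when $c\in\cl M=M^{**}$,
that is, when \eqref{cert} has no solution. In that case \eqref{facts} gives
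$e\in\ri M$ and then $c+e\in M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $d$ be the size of \eqref{D}, so that $d=n$ in part (i). Every system below
is the constraint set of a program of size $d$, and we solve it by
Proposition~\ref{feas}. First decide whether \eqref{D} is feasible.

\smallskip\noindent\emph{Case 1: a feasible point $y_0$ is found.}
Compute $\theta$ by Algorithm~\ref{alg}. If $\theta=+\infty$, we are done.
Otherwise solve
\begin{equation}\label{level}
\ip by=t,\qquad c-\A^*y\in\K
\end{equation}
with $t=\theta$. This yields an optimal solution or shows that $\theta$ is not
attained. In the latter case, solve \eqref{level} again with
$t=\max\{\theta-\epsilon,\ip b{y_0}\}$. A solution exists because, by
convexity, the objective takes every value in $[\ip b{y_0},\theta)$ on the
feasible set. This solution is feasible and has $\ip by\ge\theta-\epsilon$.

\smallskip\noindent\emph{Case 2: \eqref{D} is infeasible.}
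Solve \eqref{cert}. By Lemma~\ref{farkas}, this decides between strong and weak
infeasibility. In the weak case, choose $e\in\ri\K$ with $\|e\|\le\epsilon$ and
solve \eqref{shift}. The solution satisfies
$\dist(c-\A^*y,\K)\le\|e\|\le\epsilon$.

\smallskip
We have used Proposition~\ref{feas} at most three times and
Proposition~\ref{value} at most once. The total is at most
$3(d+1)+(2d+3)=5d+6$ calls. In the semidefinite setting, no call has order
above $n+2$.
\end{proof}

\begin{remark}
The 2015 version of \cite{LMT} also asks for a certificate of strong
infeasibility and for an optimal slack of maximum rank. The proof provides
both. The certificate is the solution of \eqref{cert}. In the semidefinite
setting, shrinking preserves the rank of every feasible slack $S(v)$, and
Proposition~\ref{feas} ends with a positive definite one.
\end{remark}

\subsection{The cones that occur in the general setting}\label{sec:cones}
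The proof of Theorem~\ref{main} is complete. We add a check that part (ii) asks
no more of the solver than \cite{LMT} does. That paper solves pairs over $\G$
and $\G\times\R^2_+$, where $\G$ is a face of $\K$ or a face of $\F^*$ for some
face $\F$ of $\K$. Our feasibility problems stay within this class, since they
use only faces of $\K$ and $\K^*$. For Algorithm~\ref{alg}, it suffices to show
that once Step~2 has been executed, every later execution of it has outcome (a)
and can be skipped.

At the first execution, $\Pi$ is a program over a face $\F$ of $\K$ and has a
slack $s=c-\A^*y_0\in\ri\F$. Suppose that Step~2 is next reached with $\Pi'$,
which is $\Pi^*$ with $\F^*$ replaced by a face $\G$. Parametrize
$\{x\mid\A x=b\}$ as $x=x_0-H^*z$. On this set $\ip{c-s}{x}$ is constant, so
the objective of $\Pi'$ is $\ip{Hs}{z}$ plus a constant. The dual of $\Pi'$
therefore has the constraints $Hs'=Hs$ and $s'\in\G^*$.

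For any closed convex cone $\G$, the set $\ri\G^*$ consists of the functionals
that vanish on $\lin\G$ and are positive on $\G\setminus\lin\G$
\cite[Theorem~13.1]{Roc}. The slack $s$ has this property for $\F^*$. It
inherits it for $\G$, because $\G\subseteq\F^*$ and $\lin\G=\lin\F^*$. Thus
$s'=s$ shows that the dual of $\Pi'$ is strongly feasible, and the algorithm
ends in Step~3.

\section{Comparison with the original proof}\label{sec:comp}
The theorem, the auxiliary pair of Lemma~\ref{test} and the idea of reducing
first a problem and then its dual all come from \cite{LMT}.
Section~\ref{sec:cones} shows that Algorithm~\ref{alg}, when unrolled, performs
the same two rounds of reduction. The proofs differ in three respects.

\begin{enumerate}
\item \emph{The optimal value.} The proof in \cite{LMT} has to establish that
the second round does not destroy the strong feasibility gained in the first.
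This is derived from a general theorem on feasibility statuses (Lemma~13,
Proposition~14 and Theorems~15 and~16 there). Algorithm~\ref{alg} simply tests
again. Its correctness would be unaffected if strong feasibility were lost,
because the size decreases whichever side is shrunk. The preservation property
appears here only in Section~\ref{sec:cones}, to identify the cones in the
general setting, and plays no part in the result for SDPs.

\item \emph{The solutions.} Our recursion passes back a single number, so no
point has to be transported from a relaxed problem to the original one. All
points come from \eqref{D} itself or from \eqref{cert}, \eqref{shift} and
\eqref{level}. This replaces the tangent space construction and the analysis of
a second auxiliary problem in Sections~4.2 and~4.3 of \cite{LMT}. The use of
feasibility problems here is not new. That paper treats attainment in this way,
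and it mentions the same option for almost optimal points and for strong
infeasibility before taking another route.

\item \emph{The oracle.} Since programs may contain linear equations, a shrunk
SDP and its dual are again SDPs. Hence $\Oint$ need not be extended to faces of
$\Sym^n_+$, their duals, and faces of those duals, as it is in Proposition~6
and Appendix~A of \cite{LMT}.
\end{enumerate}

\section{Concluding remarks}\label{sec:conc}
Complete solvability follows from one test for strong feasibility, the
classical duality theorems, and an induction on size. We have not tried to
minimize the constant in the bound $5n+6$. We do not know whether $o(n)$ calls
can suffice when the size of each call and the work between calls are
polynomial.

\appendix
\section{An example}\label{app}
Consider
\[
\Pi:\qquad \sup\left\{-y_1\ \middle|\
\begin{pmatrix} y_1+y_3&1&0\\ 1&y_2&y_3\\ 0&y_3&0\end{pmatrix}\succeq0\right\}.
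\]
Its value is $0$ and is not attained. Its dual requires $x\succeq0$,
$x_{11}=1$, $x_{22}=0$ and $x_{23}=-1/2$, and so is infeasible. Passing to the
dual at once would therefore give the wrong answer $+\infty$.

Step~1 of Algorithm~\ref{alg} finds a positive multiple of
$\operatorname{diag}(0,0,1)$. This adds the equation $y_3=0$ and shrinks $\Pi$
to
\[
\Pi_1:\qquad \sup\left\{-y_1\ \middle|\
\begin{pmatrix} y_1&1\\ 1&y_2\end{pmatrix}\succeq0\right\}.
\]
This program is strongly feasible, so Step~2 tests
\[
\Pi_1^*:\qquad \sup\ \{-2x_{12}\mid x_{11}=1,\ x_{22}=0,\ x\in\Sym^2_+\}.
\]
The test finds a positive multiple of $\operatorname{diag}(0,1)$. It adds the
equation $x_{12}=0$ and leaves the order one constraint $x_{11}\ge0$. The
resulting program and its dual are both strongly feasible, and Step~3 returns
$0$. Finally, \eqref{level} is infeasible for $t=0$, while for $t<0$ it has
solutions such as $y=(-t,-2/t,0)$.

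\end{document}
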